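\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\Ca}{\mathrm{Cap}}
\newcommand{\tO}{\widetilde O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bp}{\mathbf p}
\newcommand{\bs}{\mathbf s}
\newcommand{\bc}{\mathbf c}

\title{Binary and ternary ReLU networks with corrupted weights approximate smooth functions at Shannon capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider binary and ternary ReLU networks in which every weight is independently replaced by a wrong one with a fixed probability. Whenever this noise has positive capacity, such networks still approximate $\beta$-H\"older functions uniformly on $[0,1]^d$. For $d>\max(4\beta,2)$, the least number of weights needed is asymptotically equal to the metric entropy of the H\"older ball divided by the capacity. With one shift vector the same formula holds for $d>\max(2\beta,2)$, and under nonzero noise it fails for $d<2\beta$. The corrupted networks also attain the minimax regression rate with no logarithmic factor.
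\end{abstract}

\section{Introduction}

Networks with weights in $\{\pm1\}$ or $\{0,\pm1\}$ are cheap to store and to evaluate. Building on \cite{SH} and \cite{B}, Beknazaryan \cite{Bek} proved that they approximate $\beta$-H\"older functions on $[0,1]^d$ within $\eps$, using depth $O(\log(1/\eps))$ and width $O(\eps^{-d/\beta})$. For integer $\beta$, G\"unt\"urk and Li \cite{GL} obtained accuracy $\eps$ away from the boundary with $O(\eps^{-2d/\beta}\log(1/\eps))$ nonzero one-bit parameters. Other bounds for quantized networks are given in \cite{DLXS}, and \cite{OSB} attains the optimal order of memory for Lipschitz functions of one variable. For real weights, Nagler \cite{Na} recently obtained the optimal approximation and regression rates without logarithmic losses.

These results assume that the weights are stored exactly. The low-power memories on which binary networks are run do make errors, and experiments show that the networks tolerate some of them \cite{Hi}. The effect of faults on a given network is bounded in \cite{EG} and \cite{EGKV}. In \cite{Z}, Boolean formulas are simulated by faulty neurons with polylogarithmic overhead, provided that the noise is below a threshold. For Boolean circuits the subject goes back to von Neumann \cite{vN}. Pippenger \cite{P} and Uhlig \cite{U} showed that, at small noise levels, almost all Boolean functions need only constant redundancy.

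In this paper we strengthen the approximation theorem of \cite{Bek} in two ways at once. We reduce the number of weights to the information-theoretic minimum, and we let every weight of every layer be wrong with a fixed probability $\eta$. For binary networks, any $\eta<1/2$ and $d>\max(4\beta,2)$, the least number of weights turns out to be
$$(1+o(1))\,\frac{H(\eps)}{1-h_2(\eta)},$$
where $H(\eps)\asymp\eps^{-d/\beta}$ is the metric entropy of the H\"older ball and $h_2$ is the binary entropy function. This many noisy bits would be needed just to store the function for a faultless external decoder. The network has no such decoder: it corrects its errors during the forward pass, using weights that are themselves corrupted.

\textit{Notation.} We write $|\cdot|_1,|\cdot|_2,|\cdot|_\infty$ for the usual norms of vectors and $\|\cdot\|_\infty$ for the uniform norm. The symbols $\lor$ and $\land$ stand for maximum and minimum. Throughout, $\Lambda:=\log_2(1/\eps)$. The $\eps$-entropy of a set of functions is the binary logarithm of the least number of closed uniform balls of radius $\eps$, with arbitrary bounded centres, that cover it.

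\section{Function approximation with corrupted binary and ternary networks}

Let $\cA$ be $\{\pm1\}$ or $\{0,\pm1\}$ and let $q$ be its cardinality. As in \cite{Bek}, $\mathcal F_\cA(L,\bp)$ denotes the set of networks
$$f(\bx)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_0(1,\bx))\big),\qquad W_i\in\cA^{p_{i+1}\times p_i},$$
where $\sigma(t)=t\lor0$ is applied to each coordinate, $p_0=d+1$ and $p_{L+1}=1$. An \emph{architecture} is a triple $(L,\bp,\lambda)$, where $\lambda>0$ is a factor by which the output is multiplied. Its number of weights, zeros included, is
$$P:=\sum_{i=0}^Lp_ip_{i+1}.$$
We also consider \emph{architectures with one shift}. In these, a fixed positive constant is appended as an extra coordinate to one hidden layer. The weights leaving this coordinate are treated like all the others.

Let $r$ be the largest integer smaller than $\beta$. For a multi-index with $|\alpha|=r$ put
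$$[f]_\alpha:=\sup_{\bx\ne\by}\frac{|\partial^\alpha f(\bx)-\partial^\alpha f(\by)|}{|\bx-\by|_\infty^{\beta-r}},\qquad\text{and let}\qquad
\|f\|_\beta:=\sum_{|\alpha|\le r}\|\partial^\alpha f\|_\infty+\sum_{|\alpha|=r}[f]_\alpha .$$
The H\"older ball $\cC=\cC^\beta_d(K)$ consists of the functions on $[0,1]^d$ with $\|f\|_\beta\le K$, and $H(\eps)$ denotes its $\eps$-entropy. By \cite{KT},
\begin{equation}\label{KT}
c\,\eps^{-d/\beta}\le H(\eps)\le C\eps^{-d/\beta},
\end{equation}
where the upper bound holds for all $\eps$ and the lower bound for small $\eps$. Expressed in terms of the accuracy, the main theorem of \cite{Bek} is as follows.

\begin{theorem}[\cite{Bek}]\label{prev}
Every $f_0\in\cC$ is within $\eps$ of $\lambda f$ for some $f\in\mathcal F_\cA(L,\bp)$ with $L=O(\Lambda)$ and $|\bp|_\infty=O(\eps^{-d/\beta})$. In the binary case $\lambda=4^{-(L+1)}$. In the ternary case $\lambda=2^{-(L+1)}$, and $f$ has $O(\eps^{-d/\beta}\Lambda)$ nonzero weights.
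\end{theorem}

Fix $0\le\eta<1-1/q$. The \emph{corrupted network} $\tilde f$ is obtained by replacing each weight of $f$, independently and with probability $\eta$, by a uniformly chosen different element of $\cA$. The corruption happens once and is the same for all inputs. The capacity of this channel is
$$\Ca:=\log_2q-h_2(\eta)-\eta\log_2(q-1)>0 .$$
We call an architecture \emph{$(\eps,\delta)$-reliable} if for every $f_0\in\cC$ it contains a network $f$ with
$$\mathbb P\big(\|\lambda\tilde f-f_0\|_\infty>\eps\big)\le\delta .$$
Only the weights may depend on $f_0$. Our main result is the following.

\begin{theorem}\label{main}
Let $\gamma>0$. There is a constant $C_0=C_0(\beta,d,K,\cA,\eta,\gamma)$ such that for all sufficiently small $\eps$ there is an $(\eps,\eps^2)$-reliable architecture with
$$L\le C_0\Lambda,\qquad|\bp|_\infty\le C_0\,\eps^{-\frac d{2\beta}}+\Lambda^{C_0}\eps^{-(2\lor\frac2\beta)},$$
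\begin{equation}\label{Pbound}
P\le(1+\gamma)\frac{H(\eps)}{\Ca}+\Lambda^{C_0}\eps^{-(4\lor\frac2\beta)} .
\end{equation}
If one shift is allowed, the number $4$ in \eqref{Pbound} can be replaced by $2$. If $\eta=0$, both terms containing $\Lambda^{C_0}$ can be omitted, and no shift is needed.
\end{theorem}

The leading term of \eqref{Pbound} and the power $\eps^{-2}$ in the width cannot be improved.

\begin{theorem}\label{lower}
The following hold for all sufficiently small $\eps$, at any depth, with or without a shift.
\begin{enumerate}
\item[(i)] For fixed $\gamma>0$, every $(\eps,1/2)$-reliable architecture has $P\ge(1-\gamma)H(\eps)/\Ca$.
\item[(ii)] If $\eta>0$, there is $c=c(\eta,K)>0$ such that every $(\eps,c)$-reliable architecture has $p_L\ge c\,\eps^{-2}$.
\end{enumerate}
\end{theorem}

The two theorems and \eqref{KT} give the formula announced in the introduction.

\begin{corollary}\label{cor}
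Let $P^*(\eps)$ be the least number of weights of an $(\eps,\eps^2)$-reliable architecture. If $d>4\beta\lor2$, then
$$\lim_{\eps\to0}\frac{P^*(\eps)}{H(\eps)}=\frac1{\Ca}.$$
For architectures with one shift the same holds when $d>2\beta\lor2$. If $\eta>0$ and $d<2\beta$, the limit is infinite for both kinds of architecture.
\end{corollary}

\begin{remark}\label{rem}
For $\eta=0$ and all $\beta,d$, Theorem \ref{main} keeps the order of depth of Theorem \ref{prev} and replaces the width by its square root. The bound on the number of weights drops from $O(\eps^{-2d/\beta}\Lambda)$ to $O(\eps^{-d/\beta})$, which is also below the earlier bound on nonzero ternary weights. In this case $\lambda$ can be taken exactly as in Theorem \ref{prev}. For $\eta>0$, our factor $\lambda$ also depends on $\eta$ and on the widths.
\end{remark}

\begin{remark}
Let $\eta>0$. If $\beta\ge1$ or $d\ge4$, the width in Theorem \ref{main} is optimal up to logarithms among networks of logarithmic depth, by Theorem \ref{lower} and $P\le(L+1)|\bp|^2_\infty$. With one shift, $P^*(\eps)$ equals $\eps^{-(2\lor d/\beta)}$ up to logarithms for all $d\ge2$ and all $\beta$. We do not determine the limit in Corollary \ref{cor} in the cases not listed there. In particular, we do not know whether the shift is needed when $2\beta<d\le4\beta$.
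\end{remark}

\section{Nonparametric regression with corrupted networks}

Suppose that we observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$ and $Y-f_0(\mathbf X)$ is standard normal and independent of $\mathbf X$, with $f_0\in\cC$. Let $F\ge K\lor1$ and let $T_F$ denote truncation to $[-F,F]$. For large $n$, let $(L_n,\bp_n,\lambda_n)$ be the architecture of Theorem \ref{main} with $\gamma=1$ and $\eps=\eps_n:=n^{-\beta/(2\beta+d)}$. If $\eta=0$ or $d>4\beta\lor2$, it has $O(n^{d/(2\beta+d)})$ weights.

\begin{theorem}\label{reg}
There is a data-dependent network $f_n\in\mathcal F_\cA(L_n,\bp_n)$ such that
$$\mathbb E\Big[\big(T_F(\lambda_n\tilde f_n(\mathbf X))-f_0(\mathbf X)\big)^2\Big]\le C n^{-\frac{2\beta}{2\beta+d}},\qquad C=C(\beta,d,F),$$
where the expectation is over the sample, the corruption and an independent point $\mathbf X$. If $\eta=0$, one can take for $f_n$ any minimizer of $\sum_i(Y_i-T_F(\lambda_nf(\mathbf X_i)))^2$ over all of $\mathcal F_\cA(L_n,\bp_n)$.
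\end{theorem}

This is the minimax rate. The corresponding bound in \cite{Bek} concerns uncorrupted sparse ternary networks and has an additional factor $\log_2^2n$.

\section{Proofs}

We first describe $f_0$ by about $H(\eps)$ bits, in such a way that each value $f_0(\bx)$ depends on only a few of them. These bits are encoded in short codewords, which become the entries of a bounded number of large weight matrices. The rest of the network digitizes $\bx$, reads and decodes the relevant codewords, and converts the result to a real number.

Several ingredients are classical. Local coding and the arrangement of a table in rows and columns follow Lupanov \cite{Lu}; see \cite{Ga} for circuits approximating continuous functions. Coding by increments of Taylor polynomials is from \cite{KT}, and the greedy covering argument is that of \cite{Lo}. Iterated tent maps are used as in \cite{Y}, medians over shifted grids as in \cite{LSYZ}, and restoring gates as in \cite{vN}. The main additional work is in Lemma \ref{local}, which keeps the constant in front of $H(\eps)$, and in Lemma \ref{memory}, which reads single entries of a corrupted matrix although each neuron receives noise from the whole preceding layer.

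Put $D:=d/\beta$. We take $\gamma$ small and fixed and let $\eps\to0$. Constants denoted by $C$ depend only on $\beta,d,K$. Those in $O(\cdot)$ and $\asymp$ may also depend on $\cA,\eta,\gamma$, but never on $f_0$. We write $\tO(t)$ for a quantity bounded by $\Lambda^{O(1)}t$, and call a quantity \emph{moderate} if it is $\tO(1)$. A Boolean circuit of fan-in two is \emph{small} if it has moderate size and depth $(\log\Lambda)^{O(1)}$. Iterated addition, multiplication, integer division, comparison and selection by an index have small circuits when the input has moderate length \cite{W}.

\subsection{Local descriptions of H\"older functions}

\begin{lemma}\label{ent}
(a) Let $K'>0$ and $0<t<1/2$. For all sufficiently small $\tau$, the restriction of $\cC^\beta_d(K')$ to $[0,1]^d\setminus[t,1-t]^d$ has $\tau$-entropy at most $C(\beta,d,K')\,t\,\tau^{-D}$.

(b) For all sufficiently small $\eps$, we have $H(\eps/(1+\gamma))\le H(\eps)+C\gamma\eps^{-D}$.
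\end{lemma}

\begin{proof}
(a) The set is covered by at most $C(d)t^{1-d}$ subcubes of side $t$. On each of them, the Taylor polynomial at a corner is specified within $\tau/2$ by $O(\log(1/\tau))$ bits. The remainder, rescaled to the unit cube, lies in $t^\beta\cC^\beta_d(K'')$ with $K''=K''(\beta,d,K')$. By \eqref{KT} it is specified within $\tau/2$ by $C(\beta,d,K')t^d\tau^{-D}$ bits.

(b) The left side is the $\eps$-entropy of $(1+\gamma)\cC$. Define $t\le C\gamma$ by $(1-t)^{\beta\land1}=1-4\gamma$, and put $S(f):=\|f\|_\beta-\|f\|_\infty$. For $f\in(1+\gamma)\cC$, the function $g(\bx)=f((1-t)\bx)$ satisfies $S(g)\le(1-4\gamma)S(f)$. If $S(f)\ge K/4$, then $\|g\|_\beta\le(1+\gamma)K-\gamma K=K$. Otherwise $\|g-g(0)\|_\infty\le S(g)\le K/4$, so $g-a\in\cC$, where $a$ is the multiple of $K/2$ nearest to $g(0)$. Hence the restriction of $(1+\gamma)\cC$ to $[0,1-t]^d$ has $\eps$-entropy at most $H(\eps)+\log_29$. Part (a) applies to the rest of the cube.
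\end{proof}

\begin{lemma}\label{local}
Let $b$ be an integer with $b^d\asymp\Lambda^2$. There is an integer $k$ with $kb\asymp\eps^{-1/\beta}$ and $(kb)^d\le C\gamma\eps^{-D}$ for which the following holds. Partition $[0,1]^d$ into $k^d$ equal cubes, called pages. For each $f_0\in\cC$ one can assign to every page a binary string, called its record, so that:
\begin{enumerate}
\item[(i)] each record has length $O(b^d)$, and the total length is at most $H(\eps)+C\gamma\eps^{-D}$;
\item[(ii)] a small circuit, which may depend on $f_0$, computes $f_0(\bx)$ within $(1-\gamma)\eps$ from any point $\bx$ with $O(\Lambda)$ binary digits and the record of its page.
\end{enumerate}
\end{lemma}

\begin{proof}
We will choose a small $t$ depending on $\gamma$, and then a small $\tau$ depending on $\gamma$ and $t$. Let $N=kb$ be the least multiple of $b$ with $\tau N^{-\beta}\le(1-4\gamma)\eps$. For small $\eps$,
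\begin{equation}\label{N}
\tau N^{-\beta}\ge(1-5\gamma)\eps,\qquad\text{and hence}\qquad N^d\le C\tau^D\eps^{-D}.
\end{equation}
Put $\Phi(\by):=N^\beta f_0(\by/N)$ on $[0,N]^d$. This function has the same seminorms $[\cdot]_\alpha$ as $f_0$. For $v\in\{0,\dots,N-1\}^d$, let $\Pi_v$ be its Taylor polynomial of degree $r$ at $v$, with the coefficients of the powers of $\by-v$ rounded to integers. On $[0,1]^d$, the function $g_v:=(\Phi-\Pi_v)(v+\cdot)$ belongs to $\mathcal B:=\cC^\beta_d(K')$ for some $K'=K'(\beta,d,K)$. For adjacent $v,v'$, Taylor's theorem bounds $\Pi_{v'}-\Pi_v$ by $C$ on $v'+[0,1]^d$. The coefficients of this difference in powers of $\by-v'$ are therefore integers bounded by $C$.

Partition $\mathcal B$ into finitely many sets $\mathcal B_j$ of uniform diameter at most $t$. Let
$$\mathcal G_j:=\{g\in\mathcal B_j:[g]_\alpha\le[f_0]_\alpha\text{ for all }|\alpha|=r\},$$
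and define $j(v)$ by $g_v\in\mathcal G_{j(v)}$. Empty classes are discarded.

\emph{Gluing.} Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $I:=[\gamma,1-\gamma]^d$ and supported in $[\gamma/2,1-\gamma/2]^d$. Choose any $g_v'\in\mathcal G_{j(v)}$, put $e_v:=g'_v-g_v$, and define
$$\Phi'(v+u):=\Phi(v+u)+\chi(u)e_v(u),\qquad u\in[0,1]^d .$$
We claim that $N^{-\beta}\Phi'(N\cdot)\in(1+\gamma)\cC$ if $t$ is small.

Since $e_v\in2\mathcal B$ and $\|e_v\|_\infty\le t$, the Arzel\`a--Ascoli theorem bounds all derivatives of $e_v$ of order at most $r$ by some $\omega=\omega(t)$ that tends to $0$ with $t$. So these derivatives of $\Phi'-\Phi$ are $O(\omega)$; in this argument the implied constants do not depend on $t$ or $\tau$. Let $|\alpha|=r$. By the Leibniz rule, $\partial^\alpha(\chi e_v)=\chi\,\partial^\alpha e_v+R$, where $R$ has Lipschitz constant $O(\omega)$. Writing $\Delta g:=g(u)-g(u')$, the increment of $\partial^\alpha\Phi'$ between two points of one cube equals
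$$(1-\chi(u))\,\Delta\partial^\alpha g_v+\chi(u)\,\Delta\partial^\alpha g_v'+(\Delta\chi)\,\partial^\alpha e_v(u')+\Delta R .$$
Its modulus is at most $([f_0]_\alpha+O(\omega))|u-u'|_\infty^{\beta-r}$. Two points that share no cube either both lie outside the supports of the cutoffs, or are at least $\gamma/2$ apart. In both cases their H\"older quotient changes by at most $O(\omega)$. Thus $\|N^{-\beta}\Phi'(N\cdot)\|_\beta\le K+O(\omega)$, which proves the claim and fixes $t$.

\emph{Covering.} Let $\cN_j\subset\mathcal G_j$ be a $\gamma\tau$-net of $\mathcal G_j$ with $\ln|\cN_j|\le C(\gamma\tau)^{-D}$. For a nonempty set $E\subset\cN_j$, consider the largest fraction of $E$ that lies in a single ball of radius $\tau$ for the uniform norm on $I$. Let $\mu_j$ be the minimum of this fraction over $E$, attained at $E_j$. Greedy selection removes at least the fraction $\mu_j$ of the remaining elements at each step. It therefore covers $\cN_j$ by at most $1+\mu_j^{-1}\ln|\cN_j|$ such balls.

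Now glue every tuple $(g'_v)\in\prod_vE_{j(v)}$. On $v+I$ we have $\Phi'=\Pi_v+g_v'(\cdot-v)$. So a uniform ball of radius $\tau N^{-\beta}$ contains $N^{-\beta}\Phi'(N\cdot)$ for at most the fraction $\prod_v\mu_{j(v)}$ of the tuples. By the claim, \eqref{N} and Lemma \ref{ent}(b) with $7\gamma$ in place of $\gamma$,
\begin{equation}\label{sum}
\sum_v\log_2\frac1{\mu_{j(v)}}\le H\Big(\frac{\tau N^{-\beta}}{1+\gamma}\Big)\le H(\eps)+C\gamma\eps^{-D}.
\end{equation}

\emph{Records.} Describe $g_v$ by three indices: the class $j(v)$; a greedy ball containing a point of $\cN_{j(v)}$ within $\gamma\tau$ of $g_v$; and a ball containing $g_v$ from the $\tau$-cover of $\mathcal B$ outside $I$ given by Lemma \ref{ent}(a). These indices determine $g_v$ within $(1+\gamma)\tau$.

A page consists of $b^d$ cubes. Order them so that consecutive cubes are adjacent. The record lists the polynomial $\Pi_v$ of the first cube, which takes $O(\Lambda)=o(b^d)$ bits, the successive differences of the polynomials, and the three indices of every cube. All fields have fixed lengths except for the indices of the greedy balls. These come last, and their lengths are determined by the $j(v)$. The cost of the cube $v$ is at most
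$$\log_2(1/\mu_{j(v)})+C\gamma\tau^{-D}+O(\log(1/\tau))$$
bits, with an implied constant independent of $\tau$. Fix $\tau$ so small that the last term is at most $\gamma\tau^{-D}$ and $\tau^D\le\gamma$. Then \eqref{N}, \eqref{sum} and $\mu_j\ge1/|\cN_j|$ give (i) and the bound on $(kb)^d$.

Since $\mathcal B$ is equicontinuous, each triple of indices determines a step function within $(1+2\gamma)\tau$ of $g_v$, on a fixed dyadic grid and with values in a fixed finite dyadic set. These step functions form a table of size $O(1)$. The circuit finds the cube $v$ containing $N\bx$ and locates its indices by adding field lengths. It evaluates $\Pi_v(N\bx)$ by adding the differences, adds the value from the table, and multiplies by an $O(\Lambda)$-digit approximation of $N^{-\beta}$. This circuit is small, and its error is at most $(1+2\gamma)(1-4\gamma)\eps+\gamma\eps\le(1-\gamma)\eps$.
\end{proof}

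The records will be protected by a concatenated code in the sense of Forney \cite{F}.

\begin{lemma}\label{code}
There are integers $w\asymp\Lambda^2$ and $w'\le(1+\gamma)w/\Ca$, an encoding $\{0,1\}^w\to\cA^{w'}$, and a small circuit that recovers each word from its corrupted codeword with probability at least $1-e^{-c\Lambda^2}$. Here $c>0$ does not depend on $\eps$.
\end{lemma}

\begin{proof}
By \cite[Theorem 19]{SS}, there are $a>0$ and binary linear codes of rate at least $1-\gamma/4$ in which any fraction $a$ of errors is corrected by a circuit of size $O(m\log m)$ and depth $O(\log m)$, where $m$ is the length. Consecutive lengths in this family have bounded ratio, so we can take such a code of dimension $w\asymp\Lambda^2$, in systematic form. Cut its codewords into pieces of a large constant length. By Shannon's theorem \cite{S}, the pieces can be encoded over $\cA$ at rate at least $(1-\gamma/4)\Ca$ with maximal error probability at most $a/4$. Decode each piece by a table. By Hoeffding's inequality, the fraction of wrong pieces exceeds $a/2$ with probability at most $e^{-c\Lambda^2}$.
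\end{proof}

\subsection{Computing with corrupted weights}

We allow each weight matrix to be multiplied by a positive \emph{gain} that does not depend on $f_0$. As $\sigma$ is positively homogeneous, the product of the gains becomes the factor $\lambda$. We also choose some weights at random, independently of the corruption, and fix them at the end of the proof.

Put $\theta:=1-\eta q/(q-1)>0$. A corrupted weight $\tilde a$ has mean $\theta a$, and the corruption of $-a$ has the law of $-\tilde a$. Since $\sigma(t)-\sigma(-t)=t$, every weight vector $\mathbf a$ satisfies
\begin{equation}\label{odd}
\mathbb E\,\sigma(\tilde{\mathbf a}\cdot\bz)-\mathbb E\,\sigma\big(\widetilde{(-\mathbf a)}\cdot\bz\big)=\theta\,\mathbf a\cdot\bz .
\end{equation}
We call an event \emph{negligible} if its probability is at most $e^{-\Lambda^3+O(\Lambda)}$. The estimates below are for a fixed input. They can be applied layer by layer, because the input of a layer is independent of the corruption of that layer.

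\begin{lemma}\label{linear}
Let $B_1\in[-1,1]^{m\times p}$, $B_2\in[-1,1]^{p'\times m}$ and $M\in\mathbb N$. There are random matrices $U\in\{\pm1\}^{8mM\times p}$ and $V\in\{\pm1\}^{p'\times8mM}$ such that for each $\bz$, with probability at least $1-2p'e^{-\Lambda^3}$,
$$\Big|\frac1{4M\theta^2}\tilde V\sigma(\tilde U\bz)-B_2B_1\bz\Big|_\infty=O\Big(\big(|\bz|_2+|B_1\bz|_\infty\big)\sqrt{m\Lambda^3/M}\Big).$$
If $\eta=0$ and $B_1,B_2$ are ternary, the left side is almost surely zero.
\end{lemma}

\begin{proof}
For a vector $\mathbf a$ with entries in $[-1,1]$, put $\mathbf a^\pm:=\operatorname{sign}(\mathbf a\pm\boldsymbol\zeta)$, where the coordinates of $\boldsymbol\zeta$ are independent and uniform on $(-1,1)$. Each of $\mathbf a^\pm$ has independent coordinates and mean $\mathbf a$. If $\mathbf a$ is ternary, then $\mathbf a^++\mathbf a^-=2\mathbf a$ almost surely.

The hidden layer consists of $M$ independent cells for each $j\le m$. In a cell, round the $j$-th row $\mathbf a$ of $B_1$ and the $j$-th column $\mathbf b$ of $B_2$ independently in this way. The cell has eight neurons, with incoming weights $\xi\mathbf a^\pm$ and outgoing weights $\xi\mathbf b^\pm$, one for each choice of $\xi=\pm1$ and of the two superscripts. By \eqref{odd}, its mean contribution to $\tilde V\sigma(\tilde U\bz)$, given the rounding, is
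$$\theta^2\,\big((\mathbf a^++\mathbf a^-)\cdot\bz\big)\,(\mathbf b^++\mathbf b^-).$$
This proves the last assertion and shows that $\tilde V\sigma(\tilde U\bz)$ has mean $4M\theta^2B_2B_1\bz$.

The input of a neuron is a sum of independent terms bounded by $|z_i|$, with total mean $\pm\theta(B_1\bz)_j$. Its sub-Gaussian norm is thus $O(|\bz|_2+|B_1\bz|_\infty)$. The same bound holds for each coordinate of the contribution of a cell. Hoeffding's inequality for the sum of $mM$ independent sub-Gaussian variables completes the proof.
\end{proof}

Suppose that a matrix $A$ has moderate entries, a moderate number of columns and at most $\eps^{-O(1)}$ rows. For a moderate power of two $G$ we can write $GA=B_2B_1$, where $B_1$ repeats each coordinate a moderate number of times. Both factors can be taken ternary if $GA$ has integer entries. By Lemma \ref{linear}, two weight matrices with $\tO(\rho^{-2})$ neurons between them compute $A\bz$, and hence $\sigma(A\bz)$, within $\rho$ in each coordinate. This holds for every input with moderate entries, outside a negligible event.

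We call this construction a \emph{step of precision $\rho$}. Its sizes and gains depend on $A$ only through its dimensions and the bound on its entries. Unless stated otherwise, the entries of $A$ are multiples of $1/2$ and $G=2$. For $\eta=0$ we take $M=1$, and the step is exact.

\begin{lemma}\label{memory}
Let $S=2^\ell$ with $w'\le S\le\eps^{-O(1)}$, and let a vector $\mathbf a_\omega\in\cA^{w'}$ be given for each $\omega\in\{0,1\}^\ell$. Let $m>\ell$ be moderate, let $\kappa:=\Lambda^{-2}$, and let $\rho\ge\eps^2$ be smaller than a suitable negative power of $\Lambda$. There is a block of $O(\Lambda)$ layers, of width $O(\sqrt{Sw'})+\tO(\rho^{-2})$, with
$$Sw'+\tO\big(\sqrt S\rho^{-2}+\rho^{-4}\big)$$
weights, which contains the entries of the $\mathbf a_\omega$ among its weights and has the following property.

For each input $\bs=(s_0,\dots,s_{m-1})\in[0,1+\kappa]^m$ with $s_0\ge1-\kappa$, outside a negligible event, the output $(\bs',\mathbf Y)$ satisfies $|\bs'-\bs|_\infty=\tO(\rho)$ and $\mathbf Y\in[0,4]^{w'}$. If moreover $|(s_1,\dots,s_\ell)-\omega|_\infty\le\kappa$ for some $\omega\in\{0,1\}^\ell$, then
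$$Y_i=2+\tilde a_{\omega,i}+o(1),\qquad i=1,\dots,w' .$$
The sizes and gains do not depend on the $\mathbf a_\omega$. For $\eta=0$ one can have $\bs'=\bs$, with $\rho$ replaced by $1$ in the size bounds.
\end{lemma}

\begin{proof}
Split the address as $\omega=(u,v)$, with $\ell_1$ and $\ell_2$ digits, so that $2^{\ell_1}\asymp2^{\ell_2}w'\asymp\sqrt{Sw'}$. Define the linear forms
$$\Delta_u:=\sum_{i\le\ell_1:\,u_i=0}s_i+\sum_{i\le\ell_1:\,u_i=1}(s_0-s_i),$$
and define $\Delta_v'$ in the same way from $s_{\ell_1+1},\dots,s_\ell$. Each summand is at least $-2\kappa$, and $\ell\kappa=o(1)$. Hence $\Delta_u\ge-o(1)$, and $\Delta_u+\Delta_{u'}\ge1-o(1)$ for $u\ne u'$. So $\Delta_u\ge1/3$ for all but at most one $u$, and the same holds for $\Delta_v'$. If the input address is within $\kappa$ of $(u,v)$, then $\Delta_u$ and $\Delta'_v$ are $o(1)$.

\emph{The row layer.} Let $R:=12\ell+12$ and let $G\asymp m\Lambda^5$ be a power of two. A step of precision $\rho$, with this $G$, computes a layer $\by$ consisting of
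\begin{itemize}
\item a selector $\sigma(s_0-4\Delta_u)$ for each $u$;
\item $RG$ copies of $s_j/(\theta G)$ for each $j$.
\end{itemize}
If $\Delta_u\ge1/3$, the input of the selector is negative even after the error $\rho$ is added, so the selector is exactly zero. Thus at most one selector is nonzero. It is at most $1+o(1)$, and it equals $1+o(1)$ for an address within $\kappa$ of a Boolean one. The copies have Euclidean norm $O(\sqrt{mR/G})=O(\Lambda^{-2})$, and $|\by|_1$ is moderate.

\emph{The column layer.} The next layer $\bz$ is obtained from $\by$ by one weight matrix with gain $1$. It has two kinds of neurons.

The first kind is indexed by the pairs $(v,i)$ with $i\le w'$. The weight from the selector $u$ to the neuron $(v,i)$ is $a_{(u,v),i}$. The weights from the copies of $s_j$ are signs whose sum is $G$ times the coefficient of $s_j$ in $2s_0-12\Delta'_v$. Such signs exist because this coefficient is an integer of modulus at most $R$ and $G$ is even. The copies contribute $2s_0-12\Delta_v'+O(mRG\rho)$ on average. By Hoeffding's inequality, their contribution deviates from its mean by $O(\Lambda^{-2}\Lambda^{3/2})=o(1)$ outside a negligible event. Therefore
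$$z_{v,i}=\sigma\Big(\sum_u\tilde a_{(u,v),i}\,y_u+2-12\Delta_v'+o(1)\Big).$$
This is exactly zero when $\Delta'_v\ge1/3$. So $Y_i^*:=\sum_vz_{v,i}$ has at most one nonzero term and is at most $3+o(1)$. For an address within $\kappa$ of $\omega$, it equals $2+\tilde a_{\omega,i}+o(1)$.

The second kind carries $\bs$ forward. Let $\mu\in[\Lambda\rho,2\Lambda\rho)$ be a power of two. For each $j$, pick one copy $y^{(j)}$ of $s_j/(\theta G)$. For each pair $\xi,\xi'\in\{\pm1\}$, take $\mu^{-2}$ neurons with weight $\xi$ on $y^{(j)}$ and weight $\xi\xi'$ on all other coordinates of $\by$. Let $Z_j$ be the sum of these $4\mu^{-2}$ neurons, each multiplied by its $\xi$. By \eqref{odd}, $Z_j$ has mean $2\mu^{-2}\theta y^{(j)}$. Its terms are independent and bounded by $|\by|_1$. Hence, outside a negligible event,
\begin{equation}\label{Z}
\tfrac12G\mu^2Z_j=s_j+\tO(\rho).
\end{equation}
Altogether $|\bz|_2=\tO(1/\mu)$.

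\emph{Reading.} Let the rows of $B_1$ compute the sums $Y_i^*$ and the quantities $\mu Z_j$, each of the latter $G/2$ times. Let $B_2$ add up the repetitions and keep the $Y_i^*$. Then $|B_1\bz|_\infty=\tO(1/\mu)$. Apply Lemma \ref{linear} with the additional gain $\mu$. The error is $\mu\cdot\tO(\mu^{-1}M^{-1/2})$, which is at most $\rho$ for some $M=\tO(\rho^{-2})$. So we obtain the quantities \eqref{Z} and $\mu Y_i^*$ within $\rho$.

Finally, apply $\log_2(1/\mu)$ steps of precision $\rho$ that copy the former and double the latter. The result satisfies $|\bs'-\bs|_\infty=\tO(\rho)$ and $|Y_i-Y_i^*|\le2\rho/\mu=o(1)$.

The layers $\by$ and $\bz$ have widths $2^{\ell_1}+\tO(1)$ and $2^{\ell_2}w'+\tO(\rho^{-2})$, and all other layers have width $\tO(\rho^{-2})$. This gives the size bounds. For $\eta=0$, take $\mu=M=1$. Then all factors $B_1,B_2$ are ternary, and no errors arise.
\end{proof}

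\subsection{Proof of Theorem \ref{main}}

Take $w,w'$ from Lemma \ref{code}, and apply Lemma \ref{local} with $b=\lceil w^{1/d}\rceil$.

\emph{Storing the records.} We call a block from Lemma \ref{memory} a \emph{bank}. A bank answers only one query in a forward pass, and duplicating banks would spoil the leading constant. We therefore arrange that words needed together lie in different banks.

Index the pages by $\{0,\dots,k-1\}^d$, and define the \emph{colour} $\bc\in\{0,1\}^d$ of a page as its index modulo $2$. Cut each record into words of $w$ bits, padding the last one. A record has at most $J_0=O(1)$ words. Since $k^dw\le(kb)^d\le C\gamma\eps^{-D}$, the total number of words is at most
$$n_*:=\big(H(\eps)+C\gamma\eps^{-D}\big)/w .$$
Let $S$ be the largest power of two not exceeding $\gamma n_*/J_0$. List the $n_\bc$ words of colour $\bc$ record by record, and give this colour $J_\bc:=\lfloor n_\bc/S\rfloor+J_0$ banks of size $S$. Store the codeword of word number $i=0,\dots,n_\bc-1$ in the bank $i\bmod J_\bc$, at the address $\lfloor i/J_\bc\rfloor$. The words of one record then lie in different banks. For every $f_0$ it suffices to have $J:=\lfloor n_*/S\rfloor+2^dJ_0=O(1)$ banks.

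Each colour also gets a directory bank, whose size $S'\in[k^d,2k^d)$ is a power of two. For each page of that colour, it stores one encoded word giving the position and length of the record in the list. By \eqref{KT}, the number of weights holding codewords is
\begin{equation}\label{stored}
(JS+2^dS')w'\le(1+C\gamma)H(\eps)/\Ca .
\end{equation}
Let $\mathcal E$ be the event that the circuit of Lemma \ref{code} decodes all the corrupted codewords correctly. This event does not depend on the input, and $\mathbb P(\mathcal E)\ge1-\eps^2/2$ for small $\eps$.

\emph{Precisions and gates.} The network has three stages, each of depth $O(\Lambda)$. Their steps and banks have precisions
$$\rho_1:=\eps^{1\lor1/\beta}\Lambda^{-C_1},\qquad\rho_2=\rho_3:=\eps\Lambda^{-C_1},$$
where $C_1$ is a large constant. The powers of $\Lambda$ hidden in $\tO(\cdot)$ do not depend on $C_1$, so it can be chosen last. We fix $\bx$ and work outside the negligible events attached to the steps and banks. Outside the banks, every step has a moderate number of inputs and outputs, with moderate values.

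One coordinate $s_0$ carries the constant $1$ of the input through all steps and banks. In stage $i$ it equals $1+\tO(\rho_i)$. Using $s_0$ in place of $1$, a step of stage $i$ can include constant terms, and its error is then $\tO(\rho_i)$.

The function $\langle t\rangle:=\sigma(1-\sigma(1-t))$ truncates to $[0,1]$ and takes two steps. We implement NAND by $\langle5-3a-3a'\rangle$ and the identity gate by $\langle3a-1\rangle$. Call a value \emph{clean} if it is within $1/8$ of $0$ or $1$. For inputs in $[0,9/8]$, the gates have two properties.
\begin{enumerate}
\item[(G1)] The output always lies in $[0,1+\tO(\rho_i)]$.
\item[(G2)] The output is within $\tO(\rho_i)$ of the correct bit if all inputs are clean. For NAND it suffices that one input is a clean $0$.
\end{enumerate}
A small circuit is thus simulated by $o(\Lambda)$ steps of moderate size. We pad the circuits so that their dimensions do not depend on $f_0$.

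\emph{Stage 1: digitizing the input.} Let $h$ be the largest power of two with $Kh^{\beta\land1}\le\gamma\eps/4$. Then $h\asymp\eps^{1\lor1/\beta}$ and $h\le1/(4k)$. Fix a power of two $Q\ge2d+1$, so that $Q\ge4$. We compute the integer parts of the numbers
\begin{equation}\label{numbers}
\frac{x_i}h+\frac jQ\quad(0\le j\le2d)\qquad\text{and}\qquad\frac{kx_i-c}2+\frac54\quad(c=0,1),\qquad i=1,\dots,d .
\end{equation}
Call such a number \emph{safe} if its distance from $\mathbb Z$ is at least $1/(2Q)$. Write it as $2^\nu t$, where $2^\nu=4/h$ and $t\in[0,1)$. The number $t$ is affine in $x_i$, with nonnegative dyadic coefficients of $O(\Lambda)$ digits. Horner's scheme, with steps $y\mapsto(y+ax_i+a')/2$ and $a,a'\in\{0,1\}$, computes it within $\tO(\rho_1)$.

Let $\phi(t):=\sigma(1-\sigma(2t-1)-\sigma(1-2t))$ be the tent map, and let $\psi(t):=\langle2t-1/2\rangle$. Suppose that $2^\nu t$ is safe. The indicators of $\phi^{\circ l}(t)>1/2$, for $0\le l<\nu$, form the Gray code of $\lfloor2^\nu t\rfloor$: their partial sums modulo $2$ are its binary digits. The iterate $\phi^{\circ l}$ has slopes $\pm2^l$ and equals $1/2$ only at multiples of $2^{-\nu}$, so
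$$|\phi^{\circ l}(t)-1/2|\ge2^{l-\nu}/(2Q).$$
The map $\psi$ doubles the distance from $1/2$ until $0$ or $1$ is reached. Hence $\nu-l+\log_2Q$ applications of $\psi$ turn $\phi^{\circ l}(t)$ into the $l$-th indicator exactly.

We compute all these compositions in parallel. Each consists of $\nu+\log_2Q$ maps with Lipschitz constant $2$, so its error is $2^\nu\tO(\rho_1)<1/8$. Thus safe numbers yield clean and correct digits. The other numbers yield some values in $[0,9/8]$.

Call $j$ \emph{good} if $x_i/h+j/Q$ is safe for every $i$. Each $i$ excludes at most one $j$, so at least $d+1$ of the $2d+1$ indices are good. The point $\bx^{(j)}$ with coordinates $h\lfloor x_i/h+j/Q\rfloor$ lies in $[0,1]^d$, within $h$ of $\bx$.

Call a colour $\bc$ \emph{relevant} if $\bx$ is within $1/(4k)$ of a page with index $2\mathbf u+\bc$ for some $\mathbf u\in\mathbb Z^d$. In that case $(kx_i-c_i)/2+5/4\in[u_i+9/8,u_i+15/8]$. These numbers are safe and determine the page. The colour of the page of each $\bx^{(j)}$ is relevant.

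\emph{Stage 2: reading and decoding.} Each colour has its own circuits. They compute the page number from the digits of stage 1, query the directory, and decode the answer. They then compute the addresses in the banks of that colour, query these banks, decode the answers and assemble the record.

The banks are placed one after another, and all other data pass through them as coordinates of $\bs$. Each bank is preceded by a layer of gates, so by (G1) its input satisfies the hypothesis of Lemma \ref{memory}, whether or not the address is clean. The outputs $Y_i$ are converted to $\langle3Y_i-4\rangle$ and $\langle3Y_i-7\rangle$. For a clean address, these are two clean bits specifying the corrupted symbol. On $\mathcal E$, therefore, every relevant colour produces a clean and correct record.

For each $j$, a further circuit computes the indicators $\iota_\bc$ of the colour of the page of $\bx^{(j)}$. It selects a record bit by bit, as the OR over $\bc$ of $\iota_\bc$ AND the bit produced by colour $\bc$. If $j$ is good, the result is clean by (G2), since the bits of the other colours are paired with a clean $0$. The circuit of Lemma \ref{local} now gives the digits of a nonnegative number $y_j=O(1)$ with
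\begin{equation}\label{yj}
|y_j-K_0-f_0(\bx)|\le(1-\gamma)\eps+Kh^{\beta\land1}\le(1-3\gamma/4)\eps,
\end{equation}
where we have added $K_0:=\lceil K\rceil+1$ to its output.

\emph{Stage 3: the output.} After a layer of identity gates, Horner's scheme converts each of the $2d+1$ digit strings into a real number. All the results are $O(1)$. For good $j$, the result is $y_j+\tO(\rho_3)$. A fixed sorting network, built from $a\lor a'=a'+\sigma(a-a')$ and $a\land a'=a-\sigma(a-a')$, computes their median. A last step, without $\sigma$, subtracts $K_0$. The good indices form a majority, so the median lies between two good values. By \eqref{yj}, on $\mathcal E$ and outside a negligible event,
\begin{equation}\label{point}
|\lambda\tilde f(\bx)-f_0(\bx)|\le(1-\gamma/2)\eps .
\end{equation}

\emph{Uniformity in $\bx$.} The depth is $O(\Lambda)$, the widths are at most $\eps^{-O(1)}$, and the gains are $O(1)$. So every realization of $\lambda\tilde f$ has Lipschitz constant $e^{O(\Lambda^2)}$. Consequently, \eqref{point} on a suitable grid of $e^{O(\Lambda^2)}$ points implies $\|\lambda\tilde f-f_0\|_\infty\le\eps$. The probability of failure is at most
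$$\eps^2/2+e^{-\Lambda^3+O(\Lambda^2)}\le\eps^2 .$$
This probability is an average over our random choice of weights, so some fixed choice achieves it.

\emph{Size.} The width is $O(\eps^{-D/2})+\tO(\rho_1^{-2})$. Besides those counted in \eqref{stored}, the number of weights is
$$\tO\big(\rho_1^{-2}+\rho_3^{-2}+\eps^{-D/2}\rho_2^{-2}+\rho_2^{-4}\big)\le\gamma\eps^{-D}+\tO\big(\rho_1^{-2}+\rho_2^{-4}\big),$$
by the inequality of arithmetic and geometric means. Replacing $\gamma$ by $\gamma/C$ gives \eqref{Pbound}.

If one shift is allowed, take $\rho_2:=\Lambda^{-C_1}$, which suffices for everything in stage 2. Append an exact constant $1$ to the last layer of that stage, and use it as $s_0$ from then on. (When the gains are moved to the output, this constant becomes the reciprocal of the product of the earlier gains.) The identity gates that open stage 3 restore the clean digits to accuracy $\tO(\rho_3)$, so \eqref{point} still holds. Now $\rho_2^{-4}$ is moderate, which replaces $4$ by $2$ in \eqref{Pbound}.

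If $\eta=0$, use the exact steps and banks. The width is then $O(\eps^{-D/2})$, and there are $\tO(\eps^{-D/2})$ weights besides \eqref{stored}. All gains are powers of two, and $|\log_2\lambda|=O(\Lambda)$. To obtain the factors in Remark \ref{rem}, let $y$ be the output. An additional layer with $2^j$ copies of $(\sigma(y),\sigma(-y))$, where $0\le j\le3$, multiplies it by $2^j$ using only the weights $\pm1$. After $O(\Lambda)$ such layers we can have $\lambda=4^{-(L+1)}$ or $\lambda=2^{-(L+1)}$. \qed

\subsection{Proof of Theorem \ref{lower}}

(i) We combine the usual strong converse argument of channel coding with a random covering. Fix weights $\mathbf a\in\cA^P$ and let $\pi$ be the law of $\tilde{\mathbf a}$. The variable $-\log_2\pi(\tilde{\mathbf a})$ is a sum of $P$ independent bounded terms, each with mean $\log_2q-\Ca$. By Chebyshev's inequality, with probability at least $3/4$,
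$$\pi(\tilde{\mathbf a})\le q^{-P}2^{\Ca\cdot P+O(\sqrt P)} .$$
Hence every set of $\pi$-measure at least $1/2$ contains at least the fraction $\vartheta:=2^{-\Ca\cdot P-O(\sqrt P)}$ of $\cA^P$.

Let $\cN\subset\cC$ be a $\gamma\eps$-net with $\ln|\cN|=O(\eps^{-D})$. By reliability, for each $f_0\in\cN$, at least the fraction $\vartheta$ of all weight vectors give a function within $\eps$ of $f_0$. With positive probability, $\lfloor\vartheta^{-1}\ln|\cN|\rfloor+1$ independent uniform weight vectors include such a vector for every $f_0\in\cN$. The corresponding functions cover $\cC$ within $(1+\gamma)\eps$. By Lemma \ref{ent}(b) and \eqref{KT},
$$(1-C\gamma)H(\eps)\le H((1+\gamma)\eps)\le\Ca\cdot P+O(\sqrt P)+O(\Lambda).$$
Since $\gamma$ is arbitrary, (i) follows.

(ii) Take $f_0\equiv K$ and $\bx=0$, and condition on all matrices but the last. The output is $\sum_{j\le p_L}\tilde a_jz_j$ for a fixed vector $\bz$, which includes the factor $\lambda$. If $|\bz|_1<K/2$, the output cannot be within $\eps$ of $K$. Otherwise $|\bz|_2\ge K/(2\sqrt{p_L})$.

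Let $Z$ be the difference of two conditionally independent copies of the output. Each $\tilde a_j$ takes every value in $\cA$ with probability at least $\eta/2$. So $\mathbb EZ^2\asymp|\bz|_2^2$ and $\mathbb EZ^4=O(|\bz|_2^4)$. The Paley--Zygmund inequality gives $\mathbb P(|Z|\ge c_1|\bz|_2)\ge c_1$ with $c_1=c_1(\eta)>0$. If $p_L<(c_1K/(4\eps))^2$, then $|Z|>2\eps$ with probability at least $c_1$. The output then misses $K$ by more than $\eps$ with probability at least $c_1/2$. \qed

\subsection{Proof of Theorem \ref{reg}}

Let $\mathcal G$ be a finite class of functions bounded by $F$. By \cite[Lemma 4]{SH}, the least squares estimator over $\mathcal G$ has prediction error at most
\begin{equation}\label{oracle}
4\min_{g\in\mathcal G}\|g-f_0\|_\infty^2+CF^2\,\frac{1+\ln|\mathcal G|}n .
\end{equation}
Let $\mathcal G\subset\cC$ be an $\eps_n$-net with $\ln|\mathcal G|\le C\eps_n^{-D}=Cn\eps_n^2$. The least squares estimator $\hat g$ then has error at most $CF^2\eps_n^2$. Let $f_n$ be the network that Theorem \ref{main} assigns to $\hat g$. Given the sample,
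$$\mathbb E\|T_F(\lambda_n\tilde f_n)-\hat g\|_\infty^2\le\eps_n^2+4F^2\eps_n^2,$$
and the first assertion follows. For $\eta=0$, apply \eqref{oracle} to the class of all functions $T_F(\lambda_nf)$. It contains a function within $\eps_n$ of $f_0$, and the logarithm of its cardinality is at most $P\ln q\le Cn\eps_n^2$. \qed

\end{document}
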